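\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}{Hypothesis}

\def\d{{\rm d}}
\def\e{{\rm e}}
\numberwithin{equation}{section}

\begin{document}

\title[The investor problem in the HJM factor model]{A short solution of the investor problem in the HJM factor model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Peszat and Zawisza on optimal consumption and investment in rolling bonds, with power utility and a finite horizon. The factor is a nondegenerate diffusion and all coefficients are locally Lipschitz. The factor volatility and the market price of risk are bounded, while the drift and the short rate grow at most linearly. A single exit estimate yields existence, uniqueness among functions of exponential growth, and the Feynman--Kac formula for the associated linear equation. The only result on PDEs that we use is the solvability of a linear problem on a bounded cylinder. If the candidate portfolio can be realized by an admissible bond strategy, its optimality follows from the budget inequality and a pathwise identity. The proof needs no bound on the logarithmic gradient of the solution, and it covers negative utility exponents as well.
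\end{abstract}

\maketitle

\section{Introduction}

In Merton's problem an investor divides her capital between consumption and a portfolio so as to maximize expected power utility. Peszat and Zawisza \cite{PZ} studied this problem on a market of rolling bonds $U(t)(x)$, indexed by the time to maturity $x\in[0,T^*]$ (see Rutkowski \cite{Rutkowski}). The prices follow
\begin{equation}\label{E11}
\frac{\d U(t)(x)}{U(t)(x)}=\overline r(t)\,\d t-\langle\tilde\sigma(t)(x),\lambda(t)\,\d t+\d W(t)\rangle .
\end{equation}
A strategy consists of a signed measure $\psi_t$ on the maturities and a relative consumption rate $C(t)$. If $z^{\psi,C}$ is the resulting capital, the reward is
\begin{equation}\label{E12}
J_T=\frac1\alpha\,\mathbb E\Big[a\int_s^T\e^{-\gamma(t-s)}\big(C(t)z^{\psi,C}(t)\big)^\alpha\d t+b\,\e^{-\gamma(T-s)}\big(z^{\psi,C}(T)\big)^\alpha\Big].
\end{equation}
In the Heath--Jarrow--Morton (HJM) factor model, $\overline r$ and $\lambda$ are functions of a diffusion $Y$. The main result of \cite{PZ}, Theorem 4.1 there, has two parts. The first says that a certain linear parabolic equation with unbounded coefficients has a unique classical solution $G$ of exponential growth, given by a Feynman--Kac formula. The second expresses the value function and an optimal strategy through $G$. It assumes that $\alpha\in(0,1)$, that $D_yG/G$ is bounded, and that the candidate portfolio can be realized with bonds.

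We prove both parts using one auxiliary process $\Gamma$. It is the weight in a Feynman--Kac formula for $G$ under the original probability, and it is also a discounted power of the state price density $H$. A Gronwall estimate for $(Y,\log\Gamma)$ shows that solutions on cylinders of radius $R$ approach $G$ locally at the rate $\e^{-R}$, and the first part follows. For the second part, It\^o's formula shows that the candidate capital is a constant multiple of $\Gamma(t)G(t,Y(t))/H(t)$. Its reward is then the Feynman--Kac expectation that has already been computed, so nothing more has to be estimated.

Our regularity and growth assumptions (Hypothesis \ref{H1}) are implied by those of \cite{PZ}. We keep the assumption that the candidate portfolio can be realized (Hypothesis \ref{H2}) and drop the bound on $D_yG/G$. The same lines also prove the case $\alpha<0$, which was left open in \cite[Remark 5.1]{PZ}.

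\bigskip
Let us compare this with earlier work. In \cite{PZ} the first part is quoted from Zawisza's paper \cite{Zawisza} on Isaacs equations. The existence theory developed there uses a fixed point argument with the fundamental solution, truncation, interior $L^p$ and H\"older estimates, compactness, and a separate argument for continuity at the terminal time. The second part is obtained in \cite{PZ} from the nonlinear HJB equation and a verification argument with uniform integrability.

For linear equations the closest method is that of Heath and Schweizer \cite{HS}; see also Rubio \cite{Rubio}. From \cite{HS} we take the idea of proving smoothness by solving a problem on a cylinder with $G$ itself as boundary data. In that approach the continuity of $G$ has to be secured first, and the local solution is identified with $G$ by the strong Markov property. Here both steps come from the standard device of exhaustion by cylinders, which converges locally uniformly by the exit estimate \eqref{E55}. We need neither the Markov property nor continuous dependence of the diffusion on its starting point, and there is no compactness argument.

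Our upper bound for the reward is the classical one from the martingale method of Karatzas, Lehoczky and Shreve \cite{KLS} and Cox and Huang \cite{CH}. That method was applied to a mean-reverting factor by Wachter \cite{Wachter} and to HJM models by Munk and S{\o}rensen \cite{MS}. Verification of an explicit candidate against a duality bound is also used by Guasoni and Robertson \cite{GR} and Guasoni and Wang \cite{GW}, and is surveyed in \cite{LM}. We claim no novelty for these tools. The simplification lies in letting one process and one moment bound serve both parts of the theorem. In particular, no HJB equation, change of measure or martingale representation theorem is needed.

\bigskip
Sections \ref{S2} and \ref{S3} describe the strategies and the model. The result is stated in Section \ref{S4} and proved in Section \ref{S5}.

\section{Strategies and capital}\label{S2}

Let $W$ be an $m$-dimensional Wiener process on a filtered probability space $(\Omega,\mathfrak F,(\mathfrak F_t),\mathbb P)$ satisfying the usual conditions. Fix a horizon $T<+\infty$, an initial time $s\in[0,T)$ and an initial capital $z>0$. We take \eqref{E11} as the description of the market. The $\mathbb R^m$-valued field $\tilde\sigma$ is jointly measurable and predictable in $(t,\omega)$. The processes $\overline r$ and $\lambda$ are specified in Section \ref{S3}; both are continuous and $\lambda$ is bounded.

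Let $\mathcal M_T$ be the class of weakly predictable processes $\psi$ whose values are finite signed measures on $[0,T^*]$ of total mass $1$, and for which
$$
\int_s^T\Big(\int_0^{T^*}\|\tilde\sigma(t)(x)\|\,|\psi_t|(\d x)\Big)^2\d t<+\infty\qquad\text{a.s.}
$$
The other integrability condition imposed in \cite[Section 2]{PZ} follows from this one because $\lambda$ is bounded. A pair $(\psi,C)$ is \emph{admissible} if $\psi\in\mathcal M_T$ and $C$ is nonnegative and predictable. Write
$$
A^\psi(t):=-\int_0^{T^*}\tilde\sigma(t)(x)\,\psi_t(\d x).
$$
The capital obeys $\d z^{\psi,C}/z^{\psi,C}=(\overline r-C)\,\d t+\langle A^\psi,\lambda\,\d t+\d W\rangle$, that is,
\begin{equation}\label{E21}
z^{\psi,C}(t)=z\exp\Big\{\int_s^t\big(\overline r-C+\langle A^\psi,\lambda\rangle-\tfrac12\|A^\psi\|^2\big)\d u+\int_s^t\langle A^\psi,\d W\rangle\Big\}.
\end{equation}
With $\e^{-\infty}=0$, this formula defines the capital also when $C$ is not integrable.

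\section{The factor model}\label{S3}

The short rate is $\overline r(t)=\varphi(t,Y(t))$ and the market price of risk is $\lambda(t)=\lambda(t,Y(t))$, where the $\mathbb R^n$-valued factor solves
\begin{equation}\label{E31}
\d Y(t)=(B+\Sigma\lambda)(t,Y(t))\,\d t+\Sigma(t,Y(t))\,\d W(t),\qquad Y(s)=y.
\end{equation}

\begin{hypothesis}\label{H1}
The functions $B,\Sigma,\lambda,\varphi$ are locally Lipschitz on $[0,T]\times\mathbb R^n$. The functions $\Sigma$ and $\lambda$ are bounded, $B$ and $\varphi$ have at most linear growth in $y$ uniformly in $t$, and $\Sigma\Sigma^\top$ is positive definite at every point.
\end{hypothesis}

This follows from Hypotheses 1--3 of \cite{PZ}, with either version of Hypothesis 1 there. It ensures that \eqref{E31} and the other equations for diffusions below have unique global strong solutions.

\begin{remark}
In \cite{PZ} the absence of arbitrage gives $\tilde\sigma(t)(x)=-\Sigma^\top D_y\log F(t,t+x,Y(t))$, where $F$ is the bond price function. Thus $A^\psi(t)$ is the quantity denoted there by $A(\psi_t)(t,Y(t))$. We shall not use this special form of $\tilde\sigma$.
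\end{remark}

Let $\alpha\in(-\infty,0)\cup(0,1)$ and $a,b,\gamma\ge0$. The value $V_T(z,y,s)$ is the supremum of the reward $J_T(z,y,s,\psi,C)$, given by \eqref{E12}, over all admissible pairs. A term of \eqref{E12} with $a=0$ or $b=0$ is omitted, and $0^\alpha=+\infty$ if $\alpha<0$.

\section{Main result}\label{S4}

Set
$$
p:=\frac1{1-\alpha},\qquad \theta:=(p-1)\lambda=\alpha p\lambda,\qquad g:=p\Big[\alpha\varphi+\frac{\alpha p}2\|\lambda\|^2-\gamma\Big],
$$
and
$$
\mathcal Lv:=\frac{\partial v}{\partial t}+\frac12\operatorname{Tr}\big(\Sigma\Sigma^\top D^2_{yy}v\big)+\langle B+p\Sigma\lambda,D_yv\rangle+gv .
$$
Equation (4.3) of \cite{PZ} reads
\begin{equation}\label{E41}
\mathcal LG+a^p=0\quad\text{on }[0,T)\times\mathbb R^n,\qquad G(T,\cdot)=b^p .
\end{equation}
For $a+b>0$, the solution provided by part $(i)$ of the theorem is positive on $[0,T)\times\mathbb R^n$. Part $(ii)$ requires that the bonds span the candidate portfolio.

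\begin{hypothesis}\label{H2}
There is $\widehat\psi\in\mathcal M_T$ such that
$$
A^{\widehat\psi}(t)=\Big(p\lambda+\Sigma^\top\frac{D_yG}{G}\Big)(t,Y(t)),\qquad t\in[s,T).
$$
\end{hypothesis}

Hypothesis 4 of \cite{PZ} supplies such a strategy in the feedback form $\widehat\psi_t=\widehat\psi_{t,Y(t)}$. (We read the requirement there that $\widehat\psi$ take values in $\mathcal M_T$ as admissibility of this process.) It also demands that $D_yG/G$ be bounded, which we do not assume.

\begin{theorem}\label{T41}
$(i)$ Under Hypothesis \ref{H1}, problem \eqref{E41} has exactly one solution $G\in C^{1,2}([0,T)\times\mathbb R^n)\cap C([0,T]\times\mathbb R^n)$ such that $|G(t,y)|\le c\,\e^{c\|y\|}$ for some constant $c$. It is given by
\begin{equation}\label{E42}
G(s,y)=\mathbb E\Big[a^p\int_s^T\e^{\int_s^tg(u,\widetilde Y(u))\d u}\,\d t+b^p\,\e^{\int_s^Tg(u,\widetilde Y(u))\d u}\Big],
\end{equation}
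where $\d\widetilde Y=(B+p\Sigma\lambda)(t,\widetilde Y)\,\d t+\Sigma(t,\widetilde Y)\,\d W$ and $\widetilde Y(s)=y$.

$(ii)$ Suppose in addition that $a+b>0$ and that Hypothesis \ref{H2} holds. Put $\widehat C(t):=a^p/G(t,Y(t))$ for $t<T$ and $\widehat C(T):=0$. Then
$$
V_T(z,y,s)=\frac1\alpha\,G(s,y)^{1-\alpha}z^\alpha=J_T(z,y,s,\widehat\psi,\widehat C).
$$
\end{theorem}

\begin{remark}\label{R42}
We have corrected some misprints in \cite{PZ}. The theorem there displays the value $G^{1-\alpha}\e^{-\gamma s}z^\alpha$ and the rate $\widehat C=1/G$, and the terminal discount in the reward is printed as $\e^{-\gamma(T-t)}$. The factor $1/\alpha$ is forced by \eqref{E12}, the factor $\e^{-\gamma s}$ belongs to discounting from time $0$, and $1/G$ is the rate for $a=1$. The factors $1/\alpha$ and $a^p$ do appear in the computation in \cite[Section 5]{PZ}. The cases $a=b=0$ and $s=T$ are trivial.
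\end{remark}

\section{Proof of Theorem \ref{T41}}\label{S5}

Let $Q_R:=[0,T)\times\{\|y\|<R\}$ and $\partial Q_R:=\overline{Q}_R\setminus Q_R$. Call $v$ a \emph{solution in $Q_R$} if $v\in C^{1,2}(Q_R)\cap C(\overline Q_R)$ and $\mathcal Lv+a^p=0$ in $Q_R$. On $\overline Q_R$ the coefficients of $\mathcal L$ are Lipschitz and $\Sigma\Sigma^\top$ is uniformly positive definite. For such operators the classical theorem on the first boundary value problem states the following; see \cite[Chapter 3, Section 4]{F64} or \cite[Chapter 6, Section 3]{F75}.
\begin{itemize}
\item[(D)] \emph{Every continuous function on $\partial Q_R$ extends to a solution in $Q_R$.}
\end{itemize}
Apart from (D), we use only basic stochastic calculus.

\subsection{Two lemmas}
For $(s,y)\in[0,T]\times\mathbb R^n$ and $\varepsilon\in\{0,1\}$, define $X$ and $\Gamma>0$ on $[s,T]$ by
\begin{align*}
\d X&=(B+p\Sigma\lambda-\varepsilon\Sigma\theta)\,\d t+\Sigma\,\d W, & X(s)&=y,\\
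\d\Gamma&=\Gamma\,\big[g\,\d t+\varepsilon\langle\theta,\d W\rangle\big], & \Gamma(s)&=1,
\end{align*}
with all coefficients evaluated at $(t,X(t))$. For $\varepsilon=0$ we have $X=\widetilde Y$, and $\Gamma$ is the exponential in \eqref{E42}. For $\varepsilon=1$ we have $X=Y$. In both cases It\^o's formula gives, for $v$ of class $C^{1,2}$,
\begin{equation}\label{E51}
\d\big[\Gamma\,v(t,X)\big]=\Gamma\,\mathcal Lv\,\d t+\Gamma\,\langle\Sigma^\top D_yv+\varepsilon v\theta,\d W\rangle,
\end{equation}
because the covariation term cancels the drift $-\varepsilon\Sigma\theta$. Put
$$
\xi:=\sup_{s\le t\le T}\big\|\big(X(t),\log\Gamma(t)\big)\big\|,
$$
so that $\|X\|\le\xi$ and $\Gamma\le\e^\xi$.

\begin{lemma}\label{L1}
For each $q>0$ there is a constant $c_q$, independent of $(s,y)$, such that $\mathbb E\,\e^{q\xi}\le c_q\e^{c_q\|y\|}$.
\end{lemma}

\begin{proof}
The process $(X,\log\Gamma)$ starts at $(y,0)$. For some constant $K>0$ its drift is bounded by $K(1+\|X\|)$, and the coordinates $M_i$ of its martingale part $M$ have quadratic variation at most $K$. By Gronwall's lemma,
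$$
\xi\le\e^{KT}\big(\|y\|+KT+\sup\nolimits_t\|M(t)\|\big).
$$
The maximal inequality for the supermartingales $\exp(\pm uM_i-\frac{u^2}2\langle M_i\rangle)$, with $u=x/K$, gives $\mathbb P(\sup_t|M_i(t)|\ge x)\le2\e^{-x^2/(2K)}$ for $x>0$. Hence every exponential moment of $\sup_t\|M(t)\|$ is bounded uniformly in $(s,y)$.
\end{proof}

\begin{lemma}\label{L2}
Let $v$ be a solution in $Q_R$, let $(s,y)\in\overline Q_R$, and let $\tau\le T$ be the first time at which $(t,X(t))\notin Q_R$. Then
\begin{equation}\label{E52}
v(s,y)=\mathbb E\Big[a^p\int_s^\tau\Gamma\,\d t+\Gamma(\tau)\,v(\tau,X(\tau))\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_j$ be the exit time from $[0,T-1/j)\times\{\|y\|<R-1/j\}$. On this set $v$ and $D_yv$ are bounded, and $\Gamma\le\e^\xi\in L^2$. So the stochastic integral in \eqref{E51}, stopped at $\tau_j$, has mean zero, and \eqref{E52} holds with $\tau_j$ in place of $\tau$. Since $\tau_j\uparrow\tau$ and $v$ is bounded and continuous on $\overline Q_R$, dominated convergence finishes the proof.
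\end{proof}

\subsection{Proof of part $(i)$}
Define
\begin{equation}\label{E53}
G^\varepsilon(s,y):=\mathbb E\Big[a^p\int_s^T\Gamma\,\d t+b^p\,\Gamma(T)\Big].
\end{equation}
By Lemma \ref{L1} this function has exponential growth. Let $v$ be any solution in $Q_R$ such that
\begin{equation}\label{E54}
v(T,\cdot)=b^p,\qquad |v(t,y)|\le c\,\e^{c\|y\|}\quad\text{on }\partial Q_R .
\end{equation}
The random variables in \eqref{E52} and \eqref{E53} coincide when $\tau=T$. When $\tau<T$ we have $\xi\ge R$, and they differ by at most $(c+a^pT+b^p)\e^{(c+1)\xi}$. Since $\chi_{\{\xi\ge R\}}\le\e^{\xi-R}$, Lemma \ref{L1} gives
\begin{equation}\label{E55}
|v(s,y)-G^\varepsilon(s,y)|\le c'\e^{c'\|y\|-R},\qquad (s,y)\in\overline Q_R,
\end{equation}
where $c'$ depends on $c$ but not on $R$ or $v$.

\emph{Existence.} By (D) there is a solution $G_R$ in $Q_R$ equal to the constant $b^p$ on $\partial Q_R$. By \eqref{E55}, $G_R\to G^\varepsilon$ uniformly on compact subsets of $[0,T]\times\mathbb R^n$ as $R\to\infty$. The functions $G_R$ do not depend on $\varepsilon$, so $G^0=G^1=:G$. This function is continuous, equals $b^p$ at time $T$, and satisfies \eqref{E42}.

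Fix $\rho>0$ and use (D) again to get a solution $v$ in $Q_\rho$ with $v=G$ on $\partial Q_\rho$. For $R>\rho$, apply \eqref{E52} in $Q_\rho$ to $v$ and to $G_R$, and subtract. For $(s,y)\in Q_\rho$ this gives
$$
|v(s,y)-G_R(s,y)|\le\mathbb E\,\e^\xi\cdot\max_{\partial Q_\rho}|G-G_R|\longrightarrow0\qquad(R\to\infty).
$$
Thus $G=v$ in $Q_\rho$. As $\rho$ is arbitrary, $G$ is a classical solution of \eqref{E41}.

\emph{Uniqueness.} A solution of \eqref{E41} with exponential growth satisfies \eqref{E54} for every $R$ with the same $c$. By \eqref{E55} it equals $G$. \qed

\subsection{Proof of part $(ii)$}
Take $\varepsilon=1$, so that $X=Y$, and put $k:=z/G(s,y)$. Let
$$
H(t):=\exp\Big\{-\int_s^t\big(\overline r+\tfrac12\|\lambda\|^2\big)\d u-\int_s^t\langle\lambda,\d W\rangle\Big\}.
$$
We have $(1-\alpha)\theta=\alpha\lambda$ and $(1-\alpha)(g-\frac12\|\theta\|^2)=\alpha(\varphi+\frac12\|\lambda\|^2)-\gamma$. Therefore
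$$
H(t)^\alpha\,\Gamma(t)^{1-\alpha}=\e^{-\gamma(t-s)} .
$$
For $x\ge0$ write $\Phi(x,w):=x^\alpha w^{1-\alpha}/\alpha$ if $w>0$, and $\Phi(x,0):=0$. For an admissible pair let $Z:=Hz^{\psi,C}$ be the deflated capital. Then the reward \eqref{E12} becomes
\begin{equation}\label{E56}
J_T=\mathbb E\Big[\int_s^T\Phi\big(CZ,a^p\Gamma\big)\,\d t+\Phi\big(Z(T),b^p\Gamma(T)\big)\Big],
\end{equation}
and \eqref{E21} becomes
\begin{equation}\label{E57}
Z(t)=z\exp\Big\{-\int_s^t\big(C+\tfrac12\|A^\psi-\lambda\|^2\big)\d u+\int_s^t\langle A^\psi-\lambda,\d W\rangle\Big\}.
\end{equation}

\emph{Upper bound.} If $C$ is bounded, then $Z+\int_s^{\cdot}CZ\,\d t$ is a nonnegative local martingale by \eqref{E57}. Hence
\begin{equation}\label{E58}
\mathbb E\Big[\int_s^TCZ\,\d t+Z(T)\Big]\le z .
\end{equation}
For general $C$, apply this to $C\wedge j$ and use Fatou's lemma. The concave function $x^\alpha/\alpha$ lies below its tangent at $k$, so by homogeneity
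$$
\Phi(x,w)\le k^{\alpha-1}x+\Big(\frac1\alpha-1\Big)k^\alpha w,\qquad x,w\ge0 .
$$
Insert this into \eqref{E56} and use \eqref{E58} and \eqref{E53}. Since $z=kG(s,y)$, we get
$$
J_T\le k^{\alpha-1}z+\Big(\frac1\alpha-1\Big)k^\alpha G(s,y)=\frac1\alpha k^\alpha G(s,y)=\frac1\alpha G(s,y)^{1-\alpha}z^\alpha .
$$

\emph{Attainment.} The process $N(t):=k\,\Gamma(t)G(t,Y(t))$ starts at $z$, is continuous on $[s,T]$, and is positive on $[s,T)$. By \eqref{E51}, \eqref{E41} and Hypothesis \ref{H2}, for $t<T$,
$$
\frac{\d N}{N}=-\frac{a^p}{G}\,\d t+\Big\langle\theta+\Sigma^\top\frac{D_yG}{G},\d W\Big\rangle=-\widehat C\,\d t+\langle A^{\widehat\psi}-\lambda,\d W\rangle .
$$
The solution of this linear equation is \eqref{E57} for the pair $(\widehat\psi,\widehat C)$. So for this pair $Z=N$ on $[s,T)$. Letting $t\uparrow T$ gives $Z(T)=N(T)$, by monotone convergence of $\int_s^t\widehat C\,\d u$, even if the limit is infinite. Thus
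$$
\widehat CZ=k\,a^p\Gamma\quad\text{on }[s,T),\qquad Z(T)=k\,b^p\Gamma(T).
$$
Since $\Phi(kw,w)=k^\alpha w/\alpha$, formulas \eqref{E56} and \eqref{E53} give $J_T=k^\alpha G(s,y)/\alpha$, which is the upper bound. \qed

\begin{remark}
The argument for part $(ii)$ also works on an infinite horizon. Let the coefficients be independent of time and satisfy Hypothesis \ref{H1}, and take $s=0$, $a=1$, $b=0$. Call a pair admissible if it is so on each finite interval. Assume that $G(y):=\mathbb E\int_0^\infty\Gamma\,\d t$ (with $\varepsilon=1$) is finite, is of class $C^2$ and solves $\mathcal LG+1=0$, and that Hypothesis \ref{H2} holds on $[0,\infty)$ for this $G$. Letting $T\to\infty$ in \eqref{E58} gives $\mathbb E\int_0^\infty CZ\,\d t\le z$. The two steps above, without the terminal terms, then show that $(\widehat\psi,1/G(Y))$ is optimal and that the value is $G(y)^{1-\alpha}z^\alpha/\alpha$. No separate transversality condition of the kind used in \cite[Theorem 8.4]{PZ} has to be checked.
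\end{remark}

\end{document}
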